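\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{result}{Result}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\vect}{\operatorname{vec}}

\title{A Short Proof of the Chi-Square Limit\\ for Score Tests with Clustered Multivariate Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nevalainen, Larocque, Oja and P\"orsti proposed weighted score tests for comparing several samples of clustered multivariate observations, and stated their chi-square limits under the null hypothesis and under local alternatives. We give a short and complete proof. One weak law of large numbers, applied to the errors and to their differences, linearizes general scores, spatial signs and spatial ranks. It also yields the consistency of the covariance estimate. The only limit theorem quoted is that of Lindeberg and Feller. Cluster sizes and weights may be unbounded, and second moments of the score suffice. The original statement leaves out the requirement that no single cluster dominates. We supply it, and show by examples that the statement is false without it.

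\medskip\noindent\textbf{Key words and phrases:} clustered data; local alternatives; several samples location problem; spatial rank; spatial sign.
\end{abstract}

\section{Introduction}

Sign and rank tests need a different standardization when the observations come in dependent clusters. Suitable versions exist for univariate responses (Rosner et al.\ 2003; Datta and Satten 2005) and for multivariate ones (Larocque et al.\ 2007; Haataja et al.\ 2009). Nevalainen, Larocque, Oja and P\"orsti (2010), NLOP below, brought the multivariate methods together under a general score function. Their main theorem, Results 4.1 and 4.2 of that paper, concerns $c$ samples in $\mathbb R^p$. It says that the weighted score statistic has a $\chi^2_{p(c-1)}$ limit under the null hypothesis, and a noncentral one under local alternatives.

NLOP give an outline and refer elsewhere for the analysis. They take a H\"older bound on the Taylor remainder of the spatial sign from Bai et al.\ (1990) and Arcones (1998), and Bahadur representations from Chaudhuri (1992) and Nevalainen et al.\ (2007a,b). The detailed proofs known to us cover special cases. The closest is that of Lemponen et al.\ (2012) for ranks and two samples, which we know only from its abstract. El Asri et al.\ (2014) treat one sample. They require a H\"older continuous derivative, which excludes the spatial sign, and they use uniform laws of large numbers for the covariance estimate. M\"ott\"onen et al.\ (2023) treat one-sample spatial rank methods for independent data with a limit theorem for convex processes.

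The proof below follows the usual plan of linearizing and then studentizing, but it needs none of these tools. Three observations make it short.
\begin{enumerate}
\item It is enough that the increments of the score \emph{from the observed point} have an integrable Lipschitz constant. Dominated convergence then replaces the remainder estimates. For the spatial sign the bound takes one line, and ranks are signs of differences.
\item Centering, whether by an estimate or by ranking, adds the same vector to the mean score of every sample. This vector cancels, so no representation of the location estimate is needed. A local alternative is just another shift in the same expansion.
\item The same integrable constant controls the covariance estimate, because the largest of $n$ identically distributed integrable variables is $o_p(n)$.
\end{enumerate}

There are $n$ observations $y_i\in\mathbb R^p$, $p\ge2$, in $d$ clusters of sizes $m_1,\dots,m_d$. We write $i\sim j$ when $i$ and $j$ lie in the same cluster, including $i=j$, and $Z$ for the $n\times d$ membership matrix. The design is nonrandom and may change with $d$. All limits are as $d\to\infty$. The probability space is complete, so that the suprema below are measurable.

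Section 2 lists the assumptions. Section 3 proves the tools, which already settle the one-sample problem, and Section 4.1 proves the theorem. Section 5, which is not part of the proof, examines the conditions on the design.

\section{A Semiparametric Linear Model}

Each observation is a nonrandom location vector plus an error $\eps_i$.

\begin{assumption}[Errors]
Every $\eps_i$ has the law of a fixed vector $\eps$ with density $f$. All pairs $(\eps_i,\eps_j)$ with $i\sim j$, $i\ne j$, have one fixed law. The clusters are mutually independent.
\end{assumption}

The weights $w_i\ge0$ add up to $n$. Put $W=\operatorname{diag}(w_i)$ and $v_i=w_i/n$, and let $V_g$ be the sum of the $v_i$ in cluster $g$.

\begin{assumption}[Weights]
The sums $n\sum_iv_i^2$ and $n\sum_{i\sim j,\,i\neq j}v_iv_j$ have finite limits $\tau_B$ and $\tau_C$, and
\begin{equation}\tag{N1}
\sqrt n\,\max_gV_g\to0 .
\end{equation}
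\end{assumption}

The two limits are the standing assumption of NLOP on the weights. Condition (N1) is discussed in Section 5. Adding the two sums gives
\begin{equation}\label{W}
\sum_gV_g^2=O(1/n).
\end{equation}

Call a Borel map $T:\mathbb R^p\to\mathbb R^p$ \emph{regular at} a random vector $u$ if there are $K>0$ and a function $G$ with $EG(u)<\infty$ such that, almost surely, $T$ is differentiable at $u$ and
\[
\|T(u+h)-T(u)\|\le G(u)\|h\|\qquad\text{for all }\|h\|\le K .
\]
The spatial sign $S(y)=y/\|y\|$, with $S(0)=0$, satisfies
\begin{equation}\label{sign}
\|y\|\,\|S(y+h)-S(y)\|=\big\|h+(\|y\|-\|y+h\|)S(y+h)\big\|\le2\|h\| .
\end{equation}
It is therefore regular at $u$ whenever $E\|u\|^{-1}<\infty$. As $p\ge2$, this holds if $u$ has a bounded density.

\begin{assumption}[Score]
One of the following holds, where $\eps^*$ is an independent copy of $\eps$.
\begin{itemize}
\item[(F)] Fixed score: $T$ is regular at $\eps$, $ET(\eps)=0$ and $E\|T(\eps)\|^2<\infty$. We put $A=E\nabla T(\eps)$.
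\item[(R)] Rank score: $T(y)=ES(y-\eps^*)$ and $E\|\eps-\eps^*\|^{-1}<\infty$. We put $A=E\nabla S(\eps-\eps^*)$.
\end{itemize}
\end{assumption}

In both cases $T_i=T(\eps_i)$ has mean zero. Let $B=ET_iT_i'$, and $C=ET_iT_j'$ for $i\sim j$, $i\ne j$.

\paragraph{Relation to the original conditions.}
The following remarks only serve to show that no generality has been lost. Condition (S1) of NLOP gives
\[
\|T(y+h)-T(y)-\nabla T(y)h\|\le R(y)(\|h\|/K)^{1+\zeta}\qquad(\|h\|\le K),
\]
with $\zeta>0$ and $ER(\eps)<\infty$. They also take expectations of the shifted scores $T(\eps+h)$, and when these exist the inequality makes $\nabla T(\eps)$ integrable. So $T$ is regular, with $G=\|\nabla T\|+R/K$. For signs and ranks their sufficient condition is a bounded density, which gives (F) and (R) respectively.

By dominated convergence, $A$ is the derivative at $0$ of $h\mapsto\int T(y)f(y-h)\,dy$. NLOP write it as $E[T(\eps)L(\eps)']$ with $L=-\nabla f/f$, which presupposes differentiation under the integral sign. This is valid if $f$ has an integrable weak gradient and $E\|T(\eps)\|\|L(\eps)\|<\infty$. Indeed, $h\mapsto f(\cdot-h)$ is then differentiable in $L^1$, which settles bounded $T$. In general, apply this to $M\tanh(T/M)$ coordinatewise and let $M\to\infty$. Our proof does not use smoothness of $f$.

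\section{One-Sample Case}

Consider nonrandom real coefficients $\pi_\alpha$, where each index $\alpha$ is attached to one or two clusters. Let $\eta$ be the largest sum of the $|\pi_\alpha|$ attached to any one cluster. Call the coefficients \emph{diffuse} if $\sum|\pi_\alpha|=O(1)$ and $\eta\to0$. By (\ref{W}), the families $(v_i)$ and $(v_iv_j)$ are diffuse, and so are their subfamilies.

\begin{result}\label{lln}
Let $(\pi_\alpha)$ be diffuse. Let each $u_\alpha$ be a function of the errors in the clusters of $\alpha$, with the law of a fixed vector $u$.
\begin{itemize}
\item[(a)] If $E\|u\|<\infty$, then $\sum\pi_\alpha(u_\alpha-Eu)=o_p(1)$.
\item[(b)] If a map $F$ is regular at $u$, then, uniformly for $t$ in bounded sets,
\[
\sqrt n\sum\pi_\alpha\big[F(u_\alpha+t/\sqrt n)-F(u_\alpha)\big]=\Big(\sum\pi_\alpha\Big)E[\nabla F(u)]\,t+o_p(1).
\]
\end{itemize}
\end{result}

\begin{proof}
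(a) We may take $u$ real. Each $u_\alpha$ is independent of $u_\beta$ except for a set of $\beta$ with $\sum|\pi_\beta|\le2\eta$. After truncation at $\pm M$, the sum thus has variance at most $2\eta M^2\sum|\pi_\alpha|\to0$. Truncation changes the sum by at most $2E(|u|-M)_+\sum|\pi_\alpha|$ in $L^1$. Let $d\to\infty$ and then $M\to\infty$.

(b) Put
\[
\omega_x(y)=\sup_{0<\|h\|\le x}\|F(y+h)-F(y)-\nabla F(y)h\|/\|h\| .
\]
Almost surely $\omega_x(u)\to0$ as $x\to0$, and $\omega_x(u)\le2G(u)$ for $x\le K$. Hence $E\omega_x(u)\to0$. For $\|t\|\le M$ the error in (b) is at most
\[
M\sum|\pi_\alpha|\,\omega_{M/\sqrt n}(u_\alpha)+M\Big\|\sum\pi_\alpha\big[\nabla F(u_\alpha)-E\nabla F(u)\big]\Big\| .
\]
The mean of the first term tends to zero, and (a) applies to the second.
\end{proof}

Because (b) is uniform, any random $t=O_p(1)$ may be substituted in it.

\subsection{Testing}

A test requires a normal limit and an estimate of its covariance matrix.

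\begin{result}\label{clt}
Let $a_i$ be nonrandom vectors with $\|a_i\|\le\kappa\sqrt n\,v_i$ for a constant $\kappa$. Suppose that $\sum a_ia_i'\to P_B$ and $\sum_{i\sim j,\,i\ne j}a_ia_j'\to P_C$. Then
\[
\sum a_i\otimes T_i\xrightarrow{d}N(0,\;P_B\otimes B+P_C\otimes C).
\]
\end{result}

\begin{proof}
The cluster sums $U_g$ are independent and centered, and the sum of their covariance matrices has the stated limit. By the Lindeberg--Feller theorem (van der Vaart 1998, Proposition 2.27), it remains to show that $\sum_gE\|U_g\|^21\{\|U_g\|^2>2x\}\to0$ for every $x>0$.

Ignore clusters with $V_g=0$ and put $\sigma_g=\kappa^2nV_g^2$. Then $\|U_g\|^2\le\sigma_g\sum_{i\in g}(v_i/V_g)\|T_i\|^2$. Since $z1\{z>2x\}\le2(z-x)_+$, and the right side is convex and nondecreasing in $z$, the Lindeberg sum is at most
\[
2\Big(\sum_g\sigma_g\Big)\,E\big(\|T(\eps)\|^2-x/\max_g\sigma_g\big)_+ .
\]
This tends to zero by (\ref{W}) and (N1).
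\end{proof}

Call estimated scores $\hat T_i$ \emph{close} to the $T_i$ if $\sum\pi_i\|\hat T_i-T_i\|^2=o_p(1)$ for all nonrandom $\pi_i\ge0$ with $\sum\pi_i=O(1)$.

\begin{result}\label{cov}
(a) In case (F), the scores $\hat T_i=T(\eps_i+t_i/\sqrt n)$ are close to the $T_i$ whenever $\max_i\|t_i\|=O_p(1)$.

(b) If the $\hat T_i$ are close to the $T_i$ and $\sum_{i\sim j}|\pi_{ij}|=O(1)$, then $\sum_{i\sim j}\pi_{ij}\hat T_i\hat T_j'=O_p(1)$. If $(\pi_{ij})$ is diffuse, this sum equals
\[
\Big(\sum_i\pi_{ii}\Big)B+\Big(\sum_{i\sim j,\,i\ne j}\pi_{ij}\Big)C+o_p(1).
\]
\end{result}

\begin{proof}
(a) Put $G_i=G(\eps_i)$. For $x>0$ we have $P(\max G_i>xn)\le nP(G(\eps)>xn)\to0$. With probability tending to one,
\[
\sum\pi_i\|\hat T_i-T_i\|^2\le\max\|t_i\|^2\cdot\frac{\max G_i}{n}\cdot\sum\pi_iG_i=O_p(1)\,o_p(1)\,O_p(1).
\]
(b) The sum $\sum|\pi_{ij}|(\|T_i\|^2+\|T_j\|^2)$ has bounded mean. By the Cauchy--Schwarz inequality, $\sum\pi_{ij}T_iT_j'$ is therefore $O_p(1)$ and differs from $\sum\pi_{ij}\hat T_i\hat T_j'$ by $o_p(1)$. Apply Result \ref{lln}(a) to its terms with $i=j$ and to those with $i\ne j$.
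\end{proof}

The one-sample test follows at once. In case (F), let $y_i=\delta/\sqrt n+\eps_i$ and $\Gamma_1=\tau_BB+\tau_CC$. Then $\sqrt n\sum v_iT(y_i)$ has the limit $N(A\delta,\Gamma_1)$, and $n\sum_{i\sim j}v_iv_jT(y_i)T(y_j)'\to\Gamma_1$ in probability. For nonsingular $\Gamma_1$, the studentized quadratic form tends to $\chi^2_p(\delta'A'\Gamma_1^{-1}A\delta)$.

\subsection{Estimation}

A location estimate $\hat\mu$ is required to satisfy
\begin{equation}\label{root}
\sqrt n\sum v_iT(y_i-\hat\mu)=o_p(1).
\end{equation}
Exact roots, which NLOP use, qualify. So does the weighted spatial median when it falls on an observation. In that case $\|\sum v_iS(y_i-\hat\mu)\|$ is at most the sum of the $v_i$ with $y_i=\hat\mu$, and almost surely these observations belong to one cluster, so (N1) applies.

For a general score, root-$n$ consistency of $\hat\mu$ is a hypothesis, as in Section 3.2 of NLOP. It excludes spurious roots. For the standard scores it is a consequence of the following.

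\begin{result}\label{rate}
Let $\Psi(t)=\xi-At+o_p(1)$ uniformly on bounded sets, where $\xi=O_p(1)$. Suppose that, for every unit vector $e$, we have $e'Ae>0$ and $x\mapsto e'\Psi(xe)$ is nonincreasing. Then $\Psi(\hat t)=o_p(1)$ implies $\hat t=O_p(1)$.
\end{result}

\begin{proof}
Let $\kappa=\min_ee'Ae>0$. On the event $\|\hat t\|\ge M$, with $e=S(\hat t)$,
\[
-\|\Psi(\hat t)\|\le e'\Psi(\hat t)\le e'\Psi(Me)\le\|\xi\|-\kappa M+o_p(1).
\]
Thus $P(\|\hat t\|\ge M)\le P(\|\xi\|\ge\kappa M-1)+o(1)$.
\end{proof}

For $\Psi(t)=\sqrt n\sum v_iT(y_i-\mu-t/\sqrt n)$, the monotonicity holds whenever $T$ is a subgradient of a convex function, as the identity and $S$ are. Positivity is clear for the identity. For signs and ranks it follows from $e'\nabla S(y)e=[1-(e'S(y))^2]/\|y\|$, which is positive off a line.

\section{Several Samples Case}

The observations are now divided into samples $I_1,\dots,I_c$, with $n\times c$ membership matrix $X=(x_1,\dots,x_n)'$. Put $\ell=(\ell_1,\dots,\ell_c)'=\sum v_ix_i$, and let $X_0$ have rows $(x_i-\ell)'$. Let $H$ consist of the first $c-1$ columns of the $c\times c$ identity matrix. As in NLOP, assume that $\ell\to\lambda$ with all $\lambda_r>0$, that
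\[
D_{B,n}=\tfrac1nX_0'W^2X_0\to D_B,\qquad D_{C,n}=\tfrac1nX_0'W(ZZ'-I)WX_0\to D_C,
\]
and that
\[
\Gamma=(H'D_BH)\otimes B+(H'D_CH)\otimes C
\]
is nonsingular. Write $\Lambda=\operatorname{diag}(\lambda)$ and $\xi_r=\sqrt n\sum_{i\in I_r}v_iT_i$. By (\ref{W}), $\xi_r$ has bounded second moments.

We need one expansion for each type of score, both uniform for bounded $t$. In case (F), Result \ref{lln}(b) reads
\begin{equation}\label{F}
\sqrt n\sum_{i\in I_r}v_iT(\eps_i+t/\sqrt n)=\xi_r+\ell_rAt+o_p(1).
\end{equation}
In case (R) its counterpart is
\begin{equation}\label{R}
\sqrt n\sum_{i\in I_r,\,j\in I_s}v_iv_jS(\eps_i-\eps_j+t/\sqrt n)=\ell_s\xi_r-\ell_r\xi_s+\ell_r\ell_sAt+o_p(1).
\end{equation}

\begin{proof}[Proof of (\ref{R})]
The pairs $i\sim j$ have total weight at most $\sum V_g^2=O(1/n)$, and $S$ and $T$ are bounded. These pairs may therefore be deleted or restored at will. Result \ref{lln}(b), applied to $S$ and the remaining differences $\eps_i-\eps_j$, reduces the claim to $t=0$.

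For $t=0$, the error is $\sqrt n\sum v_iv_j\rho_{ij}$ over the remaining pairs, where $\rho_{ij}=S(\eps_i-\eps_j)-T_i+T_j$. Now $\|\rho_{ij}\|\le3$, and $\rho_{ij}$ has mean zero given $\eps_i$ and also given $\eps_j$. So two terms are orthogonal unless they involve the same two clusters. The second moment of the error is thus at most $18n(\sum V_g^2)^2\to0$.
\end{proof}

\subsection{Testing}

Fix $\Delta_0=(\delta_1,\dots,\delta_c)$ with $\Delta_0\lambda=0$, and let
\[
y_i=\mu+\delta_r/\sqrt n+\eps_i\qquad(i\in I_r).
\]
The null hypothesis is the case $\Delta_0=0$. The estimated scores are
\[
\hat T_i=T(y_i-\hat\mu)\ \text{ in case (F)},\qquad \hat T_i=\sum_jv_jS(y_i-y_j)\ \text{ in case (R)}.
\]
Here $\hat\mu$ satisfies (\ref{root}), and $\hat t=\sqrt n(\hat\mu-\mu)=O_p(1)$. For the weighted mean and spatial median this rate is automatic: sum (\ref{F}), taken at $\delta_r-t$, over $r$ and apply Result \ref{rate}.

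Put $\hat\xi_r=\sqrt n\sum_{i\in I_r}v_i\hat T_i$ and $k=\sum_gm_g(m_g-1)$. The statistic of NLOP is $Q^2=\tilde T'\hat\Gamma^{-1}\tilde T$, where $\tilde T=(\hat\xi_1',\dots,\hat\xi_{c-1}')'$ and
\begin{gather*}
\hat\Gamma=(H'D_{B,n}H)\otimes\hat B+(H'D_{C,n}H)\otimes\hat C,\\
\hat B=\frac1n\sum_i\hat T_i\hat T_i',\qquad\hat C=\frac1k\sum_{i\sim j,\,i\ne j}\hat T_i\hat T_j' .
\end{gather*}
We set $\hat C=0$ if $k=0$. These two averages are unweighted, so they need their own condition that no cluster dominates:
\begin{equation}\tag{N2}
\max_gm_g/n\to0\quad\text{and, unless }D_C=0,\quad\max_gm_g(m_g-1)/k\to0 .
\end{equation}

\begin{result}[The main theorem of NLOP]\label{main}
Let $\nu=\vect(A\Delta_0\Lambda H)$. In both cases (F) and (R), $\tilde T\xrightarrow{d}N(\nu,\Gamma)$. Under (N2), also $\hat\Gamma\to\Gamma$ in probability, and
\[
Q^2\xrightarrow{d}\chi^2_{p(c-1)}\big(\nu'\Gamma^{-1}\nu\big).
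\]
In particular, the limit is central under the null hypothesis.
\end{result}

\begin{proof}
In case (F), take $t=\delta_r-\hat t$ in (\ref{F}). In case (R), take $t=\delta_r-\delta_s$ in (\ref{R}) and sum over $s$. Either way,
\[
\hat\xi_r=\xi_r+\ell_rA\delta_r-\ell_rb+o_p(1),
\]
where the random vector $b$ does not depend on $r$. Also $\sum_s\hat\xi_s=o_p(1)$, by (\ref{root}) or because $S$ is odd. Subtracting $\ell_r\sum_s\hat\xi_s$ eliminates $b$, since $\sum_s\ell_s=1$. As $\sum_s\ell_s\delta_s\to\Delta_0\lambda=0$, we obtain
\[
\hat\xi_r=\xi_r-\ell_r\sum_s\xi_s+\lambda_rA\delta_r+o_p(1).
\]
Stacked over $r<c$, this says that
\[
\tilde T=\sum a_i\otimes T_i+\nu+o_p(1),\qquad a_i=\sqrt n\,v_iH'(x_i-\ell).
\]
Result \ref{clt} applies with $P_B=H'D_BH$ and $P_C=H'D_CH$, and gives the normal limit.

Next, the $\hat T_i$ are close to the $T_i$. In case (F) this is Result \ref{cov}(a). In case (R), write $\hat T_i-T_i=\sum_jv_j[S(y_i-y_j)-T_i]$. The terms with $j\sim i$ contribute at most $2\max V_g$. In the other terms, replacing $y_i-y_j$ by $\eps_i-\eps_j$ costs $O(n^{-1/2})$ in $L^1$, by (\ref{sign}). Given $\eps_i$, what remains is a sum of independent centered cluster sums, with second moment at most $4\sum V_g^2$. Hence $\max_iE\|\hat T_i-T_i\|\to0$. This implies closeness, because $\|\hat T_i-T_i\|\le2$.

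By (N2) and Result \ref{cov}(b), $\hat B\to B$ in probability, and $\hat C\to C$ in probability if $D_C\ne0$. If $D_C=0$, the bound $\hat C=O_p(1)$ suffices. Thus $\hat\Gamma\to\Gamma$ in probability, and the limit of $Q^2$ follows.
\end{proof}

If $A$ is invertible, then $\nu=(I\otimes A)\vect(\Delta_0\Lambda H)$ turns the noncentrality parameter into
\[
\vect(\Delta_0\Lambda H)'\big[(H'D_BH)\otimes A^{-1}B(A')^{-1}+(H'D_CH)\otimes A^{-1}C(A')^{-1}\big]^{-1}\vect(\Delta_0\Lambda H).
\]
This is the formula in Result 4.2 of NLOP, where $A$ is treated as symmetric.

\subsection{Estimation}

The same expansions give the limit for estimated differences. Let $y_i=\mu_r+\eps_i$ on $I_r$, let $\theta=\mu_s-\mu_r$, and suppose that $A$ is invertible. In case (F), let $\hat\theta=\hat\mu_s-\hat\mu_r$, where each estimate is a root-$n$ consistent solution of (\ref{root}) within its own sample. In case (R), let $\hat\theta$ solve the Hodges--Lehmann equation
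\[
\sqrt n\sum_{i\in I_s,\,j\in I_r}v_iv_jS(y_i-y_j-\hat\theta)=o_p(1).
\]
For the identity, sign and rank scores, Result \ref{rate} supplies the root-$n$ rate. Substitution in (\ref{F}) or (\ref{R}) gives $\sqrt n(\hat\theta-\theta)=A^{-1}(\xi_s/\ell_s-\xi_r/\ell_r)+o_p(1)$. Let $e_1,\dots,e_c$ be the standard basis of $\mathbb R^c$. Result \ref{clt} with $a_i=\sqrt n\,v_i(e_s/\ell_s-e_r/\ell_r)'(x_i-\ell)$ proves the following.

\begin{result}
With $q=e_s/\lambda_s-e_r/\lambda_r$,
\[
\sqrt n(\hat\theta-\theta)\xrightarrow{d}N\big(0,\;A^{-1}[(q'D_Bq)B+(q'D_Cq)C](A')^{-1}\big).
\]
\end{result}

When the weights in each sample add up to its size, $q'D_Bq$ and $q'D_Cq$ are the constants $\gamma_B$ and $\gamma_C$ in Result 4.3 of NLOP.

\section{Design Studies}

Conditions (N1) and (N2) are not printed in NLOP. We show that they hold automatically in the usual settings, and that neither can be omitted in general.

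\subsection{Designs for which the conditions are automatic}

Suppose that the data are the first $d$ clusters of one infinite sequence, and that the weights are fixed up to normalization. Then $V_g=z_g/U_d$ for a fixed sequence $z_g\ge0$, where $U_d=\sum_{g\le d}z_g$. Put $P_d=\sum_{g\le d}z_g^2$ and write $n_d$ for $n$. The limits assumed by NLOP give
\[
n_dP_d/U_d^2\to\tau_B+\tau_C\in[1,\infty).
\]
This forces $P_d\to\infty$, since a square summable sequence has $U_d=o(\sqrt d)$. By (\ref{W}), $U_{d-1}/U_d\to1$, and so $(n_d/n_{d-1})(P_d/P_{d-1})\to1$. Both factors are at least one, so both tend to one.

If a nondecreasing unbounded sequence has successive ratios tending to one, its largest increment up to $d$ is negligible compared with its $d$th term. Hence $\max_{g\le d}z_g^2/P_d\to0$ and $\max_{g\le d}m_g/n_d\to0$. These are (N1) and the first half of (N2).

Given (N1), the second half of (N2) holds if the cluster sizes are bounded, or if the $w_i$ are bounded away from zero and infinity. To see this, note that $\|D_{C,n}\|\le2k\max w_i^2/n$. If $D_C\ne0$, then $k$ is eventually at least a positive constant times $n/\max w_i^2$. In the first case this gives $k\to\infty$. In the second it gives $n=O(k)$, while $\max m_g^2=o(n)$ by (N1).

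\subsection{Counterexamples}

Both examples use two samples, the identity score and the null hypothesis, and both satisfy all the printed assumptions of NLOP. Let $N$ and $N^*$ be standard normal vectors, independent of each other and of the errors.

\paragraph{Without (N1).}
Let every cluster have one member in each sample. Let the errors be independent, bounded and centered, with a smooth density and covariance matrix $I$. Give weight $\sqrt n$ to each member of the first cluster, and equal weights to all other observations. Then (N2) holds and $\hat\Gamma\to\Gamma=\frac34I$, since Result \ref{cov} does not use (N1). But $\tilde T\xrightarrow{d}(\eps_1-\eps_2+N)/2$, so
\[
Q^2\xrightarrow{d}\|\eps_1-\eps_2+N\|^2/3 .
\]
The exponential of this limit has finite mean, whereas that of a $\chi^2_p$ variable does not.

\paragraph{Without (N2).}
Let all members of cluster $g$ share one standard normal error $\zeta_g$, and assign whole clusters alternately to the two samples. Let $J=\{2^{2^j}:j\ge2\}$. Take $m_g=g^{3/4}$ for $g\in J$ and $m_g=2$ otherwise, and put $v_i=1/(dm_g)$ in cluster $g$. Then $n/d\to2$, (N1) holds, $B=C=I$, $H'D_BH=H'D_CH=\frac14$ and $\hat B\to I$ in probability.

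Along $d\in J$, the last cluster contains all but $O(d)$ of the $k$ pairs, and $k/d^{3/2}\to1$. Hence $\hat C=\zeta_d\zeta_d'+o_p(1)$, although this cluster contributes only $o_p(1)$ to $\tilde T$. Along $J$, therefore,
\[
Q^2\xrightarrow{d}2N'\big(I+N^*(N^*)'\big)^{-1}N .
\]
The mean of this limit exceeds $2(p-1)\ge p$, so it is not $\chi^2_p$.

\section{Concluding Remarks}

The individual devices in the proof are classical, and the contribution lies in showing that so few of them suffice. Inequality (\ref{sign}) is a form of one due to Massera and Sch\"affer (1958). Combining almost sure differentiability with a Lipschitz bound is familiar from $M$-estimation (van der Vaart 1998, Chapter 5). The bound is usually required between any two nearby parameter values, which the spatial sign does not satisfy. Results \ref{lln}(a) and \ref{clt} are weighted relatives of Theorems 1 and 2 of Hansen and Lee (2019), and (N1) is the weighted form of their condition $\max m_g^2/n\to0$. The residual $\rho_{ij}$ comes from the projection of Hoeffding (1948); see Tsyawo (2026) for general clustered $U$-statistics. Deducing a rate from monotonicity and linearity, as in Result \ref{rate}, is an argument found in Jure\v ckov\'a (1977).

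The second counterexample is caused by the unweighted estimate $\hat C$. If $\hat\Gamma$ is replaced by $\sum_{i\sim j}a_ia_j'\otimes\hat T_i\hat T_j'$, with $a_i$ as in the proof of Result \ref{main}, the coefficients are diffuse by (\ref{W}) and (N1). Result \ref{cov}(b) then gives the chi-square limits without (N2).

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arcones, M. A. (1998). Asymptotic theory for $M$-estimators over a convex kernel. \emph{Econometric Theory} 14, 387--422.
\item Bai, Z. D., Chen, X. R., Miao, B. Q. and Rao, C. R. (1990). Asymptotic theory of least distances estimate in multivariate linear models. \emph{Statistics} 21, 503--519.
\item Chaudhuri, P. (1992). Multivariate location estimation using extension of $R$-estimates through $U$-statistics type approach. \emph{Ann. Statist.} 20, 897--916.
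\item Datta, S. and Satten, G. A. (2005). Rank-sum tests for clustered data. \emph{J. Amer. Statist. Assoc.} 100, 908--915.
\item El Asri, M., Blanke, D. and Gabriel, E. (2014). Weighted $M$-estimators for multivariate clustered data: theory and simulation results. arXiv:1412.5136.
\item Haataja, R., Larocque, D., Nevalainen, J. and Oja, H. (2009). A weighted multivariate signed-rank test for cluster-correlated data. \emph{J. Multivariate Anal.} 100, 1107--1119.
\item Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples. arXiv:1902.01497.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Jure\v ckov\'a, J. (1977). Asymptotic relations of $M$-estimates and $R$-estimates in linear regression model. \emph{Ann. Statist.} 5, 464--472.
\item Larocque, D., Nevalainen, J. and Oja, H. (2007). A weighted multivariate sign test for cluster-correlated data. \emph{Biometrika} 94, 267--283.
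\item Lemponen, R., Larocque, D., Nevalainen, J. and Oja, H. (2012). Weighted rank tests and Hodges--Lehmann estimates for the multivariate two-sample location problem with clustered data. \emph{J. Nonparametr. Stat.} 24, 977--991.
\item Massera, J. L. and Sch\"affer, J. J. (1958). Linear differential equations and functional analysis, I. \emph{Ann. of Math.} 67, 517--573.
\item M\"ott\"onen, J., Nordhausen, K., Oja, H. and Radojicic, U. (2023). The asymptotic properties of the one-sample spatial rank methods. arXiv:2308.06264.
\item Nevalainen, J., Larocque, D. and Oja, H. (2007a). On the multivariate spatial median for clustered data. \emph{Canad. J. Statist.} 35, 215--231.
\item Nevalainen, J., Larocque, D. and Oja, H. (2007b). A weighted spatial median for clustered data. \emph{Stat. Methods Appl.} 15, 355--379.
\item Nevalainen, J., Larocque, D., Oja, H. and P\"orsti, I. (2010). Nonparametric analysis of clustered multivariate data. \emph{J. Amer. Statist. Assoc.} 105, 864--872. Numbering as in arXiv:1803.00293.
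\item Rosner, B., Glynn, R. J. and Lee, M.-L. T. (2003). Incorporation of clustering effects for the Wilcoxon rank sum test: a large-sample approach. \emph{Biometrics} 59, 1089--1098.
\item Tsyawo, E. S. (2026). Limit theory for $U$-statistics under clustered and weakly dependent data. arXiv:2608.18443.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
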